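# The Exact Ordering of States in Two-armed Bandits with Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

In Eick's delayed response bandit, one arm produces geometric lifetimes with unknown parameter θ and the other has known mean κ. Eick proved that the value increases with the prior successes s and with the number p of living patients on the unknown arm, and decreases with the prior failures f. For beta priors these statements are replaced here by an exact one. A state is worth at least as much as another, for every κ and every discount sequence, if and only if it is at least as large in each of s/(f−1), 1/(f−1) and p/(f−1). For equal p, the exact order is also found for every family of priors (s,f)μ whose support reaches 1. Finally, the optimal arm need not be monotone in κ, even under geometric or uniform discounting.

## 1. Introduction

Patients enter a trial one per period, and each is assigned treatment x or treatment y. The aim is to maximize expected discounted survival time. When an assignment is due, some earlier patients are still alive. Their lifetimes are censored, and they go on supplying information whichever treatment is chosen next. The worth of the experimenter's position therefore depends on how good x appears, on how uncertain that assessment is, and on how many patients remain under observation. This paper determines how these three quantities can be exchanged.

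The model is due to Eick (1985, 1988a). Theorems 4.3 and 6.7 of Eick (1985) give monotonicity of the value in p, s and f separately. Under a restriction on the discount sequence, Eick (1988a) finds a manifold separating the states where x is optimal from those where y is optimal. Eick (1988b) obtains allocation indices for geometric discounting when the factor is below 1/2 or p = 0. Caro and Yoo (2010) study indices in a different model, with independent delays that do not cross over.

More is known when responses are immediate. Gittins and Wang (1992) show for Bernoulli and normal arms that the index falls as the prior weight grows at a fixed mean. Yu (2011) proves the corresponding statement for the value, for conjugate exponential families and for Bernoulli priors ordered by relative log-concavity. Bayraktar and Wang (2026) give convex order comparisons of posterior updates for general priors. In these comparisons both experimenters have access to the same future observations. With delayed responses that is not so: a death changes the posterior and also removes a source of data.

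### 1.1. Distributional Assumptions

Given θ ∈ (0,1), each patient on x survives each period with probability θ, independently over patients and periods. The mean lifetime is

$$\lambda(\theta)=\theta/(1-\theta).$$

All priors for θ are assumed to give λ(θ) a finite mean. Patients on y have known mean lifetime κ ≥ 0.

For a measure μ on (0,1), the prior $(s,f)\mu$ is proportional to $\theta^s(1-\theta)^f\,d\mu$. The beta distribution $\mathrm{Be}(s,f)$ has density proportional to $\theta^{s-1}(1-\theta)^{f-1}$. As a prior it requires s > 0 and f > 1, and its mean lifetime is s/(f−1).

### 1.2. Summary of Results

The main result is Theorem 5.5. The inequality

$$V(\mathrm{Be}(s,f),p;\kappa;A)\le V(\mathrm{Be}(s',f'),p';\kappa;A)$$

holds for all κ and all discount sequences A if and only if

$$\frac{s}{f-1}\le\frac{s'}{f'-1},\qquad \frac{1}{f-1}\le\frac{1}{f'-1},\qquad \frac{p}{f-1}\le\frac{p'}{f'-1}. \tag{1.1}$$

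Eick's theorems cover the special case s ≤ s′, f ≥ f′, p ≤ p′. Condition (1.1) allows the better state to have both fewer successes and fewer living patients.

Section 2 fixes notation, and Section 3 puts the dynamic program in operator form. Section 4 treats general priors with equal p. Section 5 proves the main theorem. Section 6 concerns the optimal arm and shows that Eick's index theorem cannot be extended to all geometric discount factors.

## 2. Notation

### 2.1. The Discount Sequence

The sequence $A=(\alpha_1,\alpha_2,\dots)$ is nonnegative and summable, and $\alpha_{t+1}$ weights the patient treated at time t. Put $A^{(1)}=(\alpha_2,\alpha_3,\dots)$ and $\gamma_j=\sum_{i\ge j}\alpha_i$. A *geometric* sequence is $(1,\alpha,\alpha^2,\dots)$ with 0 < α < 1. A *truncated geometric* sequence is $(1,\alpha,\dots,\alpha^{n-1},0,\dots)$ with 0 < α ≤ 1. When α = 1 it is *uniform* with horizon n.

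### 2.2. States, Strategies and the Value

The p living patients on x form the *information bank*. In each period an arm is selected, the new patient joins the bank if that arm is x, and every member of the bank is then seen to survive or die.

For a strategy τ, let $N_\tau(\theta)$ be the expected discounted number of selections of x given θ. Under the prior μ the worth of τ is

$$W(\tau)=\kappa\gamma_1+\int N_\tau(\theta)\{\lambda(\theta)-\kappa\}\,d\mu. \tag{2.1}$$

The value is $V(\mu,p;\kappa;A)=\sup_\tau W(\tau)$. An arm is *optimal* if some optimal strategy begins with it.

Unnormalized priors are convenient. Let $\mathcal M$ be the set of finite measures ν on (0,1) with $M(\nu)=\int\lambda\,d\nu<\infty$, and write |ν| for the total mass. Extend V to $\mathcal M$ by positive homogeneity. Finally, $Y\le_{cx}Z$ means that $Eh(Y)\le Eh(Z)$ for all convex h.

## 3. The Dynamic Programming Solution

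### 3.1. The Fundamental Equation

For a real function G(ν,p) on $\mathcal M\times\{0,1,\dots\}$ define

$$SG(\nu,p)=G(\nu,p+1),\qquad BG(\nu,p)=G(\theta\nu,p+1)+G((1-\theta)\nu,p),$$

$$TG(\nu,p)=(B^pG)(\nu,0)=\sum_{j=0}^p\binom pj G(\theta^j(1-\theta)^{p-j}\nu,j).$$

Thus B observes one additional patient for one period, and T observes the whole bank. With $V_A=V(\cdot,\cdot\,;\kappa;A)$, the dynamic programming equation (Eick 1985, Section 3.1) becomes

$$V_A=\max\{\alpha_1M+STV_{A^{(1)}},\ \ \alpha_1\kappa|\cdot|+TV_{A^{(1)}}\}. \tag{3.1}$$

**Definition 3.1.** A class of functions is *stable* if it contains M and |·| and is closed under nonnegative linear combinations, finite maxima, pointwise limits, S and T.

**Lemma 3.2.** *Every stable class contains $V_A$, for all κ and A.*

*Proof.* For finite horizons, use (3.1) and induction. Truncating A after n terms changes the value by at most $\gamma_{n+1}\{M(\nu)+\kappa|\nu|\}$, which tends to 0. □

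### 3.2. The Worth of an Observation

Let $\mathcal C_0$ consist of the functions G that are positively homogeneous and subadditive in ν and satisfy

$$G\le SG\le BG. \tag{3.2}$$

The first inequality says that an extra patient does no harm. The second says that observing this patient for one extra period does no harm either, although the patient may be lost.

**Lemma 3.3.** *The class $\mathcal C_0$ is stable and closed under B.*

*Proof.* Both M and |·| satisfy (3.2) with equality. The operators S and B are linear, preserve order, and commute. This gives every assertion except (3.2) for TG. Since $B^pG\in\mathcal C_0$,

$$TG(\nu,p)=B^pG(\nu,0)\le B^{p+1}G(\nu,0)=STG(\nu,p),$$

and

$$\begin{aligned}STG(\nu,p)&=B^pG(\theta\nu,1)+B^pG((1-\theta)\nu,0)\\&\le B^{p+1}G(\theta\nu,0)+B^pG((1-\theta)\nu,0)=BTG(\nu,p).\qquad\square\end{aligned}$$

## 4. Prior Distributions

### 4.1. An Ordering of Priors

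The following is a version of the relative log-concavity order (Whitt 1985; Yu 2011).

**Definition 4.1.** For nonzero $\nu,\nu'\in\mathcal M$, write $\nu\preceq\nu'$ if

- $|\nu|=|\nu'|$ and $M(\nu)\le M(\nu')$, and
- $\nu=L\nu'$, where $L:(0,1)\to(0,\infty)$ and log L is either a concave function of log θ or a concave function of log(1−θ).

Such an L is continuous, and each set {L > k} is an open interval or empty.

For Bernoulli arms, Yu (2011, Theorem 3) compares each posterior of one prior with a mixture of the two posteriors of the other. Here that would match a living patient with a dead one. The next lemma mixes each posterior with the prior itself instead.

**Lemma 4.2.** *If $\nu\preceq\nu'$, there are $a,b,c\ge0$ with $a+b+c=1$ such that*

$$\theta\nu\preceq(a+b\theta)\nu',\qquad (1-\theta)\nu\preceq\{c+b(1-\theta)\}\nu'. \tag{4.1}$$

*Proof.* Assume both masses are 1. Put $t=\int\theta\,d\nu$ and $m=M(\nu)$, and define t′ and m′ likewise. For

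$$0\le b\le b^*=\min\{t/t',\ (1-t)/(1-t')\}$$

set $a=t-bt'$ and $c=1-t-b(1-t')$. Then a, b, c are nonnegative and sum to 1, and the masses in (4.1) agree.

The densities in (4.1) are $L\theta/(a+b\theta)$ and $L(1-\theta)/\{c+b(1-\theta)\}$. The function $\log\{\theta/(a+b\theta)\}$ is concave in log θ. It is also nondecreasing and concave in θ, and hence concave in log(1−θ). By symmetry, $\log[(1-\theta)/\{c+b(1-\theta)\}]$ is concave on both scales as well. So the density condition holds for every b.

It remains to order the values of M. Since $(1-\theta)\lambda=\theta$, the two required inequalities are

$$t\le e(b)\le t+m'-m,\qquad\text{where } e(b)=cm'+bt'.$$

Jensen's inequality gives $e(0)=(1-t)m'\ge(1-t)m\ge t$. By continuity it suffices to show that $e(b^*)\le t+m'-m$.

If t ≥ t′, then c = 0 at $b^*$, and $e(b^*)=b^*t'\le t$.

If t < t′, put k = t/t′. Then $e(b^*)=t+(1-k)m'$, so we must show that m ≤ km′. We have

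$$\int(L-k)\,d\nu'=1-k>0,\qquad\int\theta(L-k)\,d\nu'=0.$$

Hence {L > k} is an interval $(\theta_1,\theta_2)$ of positive ν′-measure. If $\theta_2=1$, then

$$0<\int(\theta-\theta_1)(L-k)\,d\nu'=-\theta_1(1-k),$$

which is impossible. So $\theta_2<1$. Let ℓ be the affine function agreeing with λ at $\theta_1$ and $\theta_2$. Convexity of λ gives $(\lambda-\ell)(L-k)\le0$ and $\ell(0)\le\lambda(0)=0$. Therefore

$$m-km'=\int\lambda(L-k)\,d\nu'\le\int\ell(L-k)\,d\nu'=\ell(0)(1-k)\le0.\qquad\square$$

Let $\mathcal C$ be the class of $G\in\mathcal C_0$ such that $G(\nu,p)\le G(\nu',p)$ for all p whenever $\nu\preceq\nu'$.

**Theorem 4.3.** *The class $\mathcal C$ is stable. In particular, $\mu\preceq\mu'$ implies $V(\mu,p;\kappa;A)\le V(\mu',p;\kappa;A)$ for all p, κ and A.*

*Proof.* Only closure under T needs proof, and it follows from closure under B. Let $G\in\mathcal C$ and $\nu\preceq\nu'$. Lemma 4.2, subadditivity and (3.2) give, in turn,

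$$\begin{aligned}BG(\nu,p)&\le G((a+b\theta)\nu',p+1)+G(\{c+b(1-\theta)\}\nu',p)\\&\le a\,SG(\nu',p)+b\,BG(\nu',p)+c\,G(\nu',p)\\&\le BG(\nu',p).\qquad\square\end{aligned}$$

### 4.2. The Value as a Function of (s,f)

The next theorem strengthens the monotonicity in Theorem 6.7 of Eick (1985). It allows s to decrease, provided the mean lifetime does not.

**Theorem 4.4.** *Let $\nu=(s,f)\mu$ and $\nu'=(s',f')\mu$. If*

$$f'\le f\quad\text{and}\quad M(\nu)\le M(\nu'), \tag{4.2}$$

*then $V(\nu,p;\kappa;A)\le V(\nu',p;\kappa;A)$ for all p, κ and A.*

*Conversely, suppose μ gives positive mass to every interval (1−ε,1). If, for some p and p′, $V(\nu,p;\kappa;A)\le V(\nu',p';\kappa;A)$ for all κ and all uniform A, then (4.2) holds.*

*Proof.* Up to a constant, $\log(d\nu/d\nu')=(s-s')\log\theta+(f-f')\log(1-\theta)$. This is concave in log θ when f ≥ f′, so Theorem 4.3 applies.

For the converse, horizon 1 and κ = 0 give $M(\nu)\le M(\nu')$. Next, for uniform A with horizon n,

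$$n^{-1}V(\nu,p;\kappa;A)\longrightarrow\int\max(\lambda,\kappa)\,d\nu.$$

The right side is an upper bound, being the payoff per patient when θ is known. To approach it, give x to the first k patients. Thereafter use x if the fraction of them who survived their first period exceeds κ/(1+κ), and use y otherwise. Let n → ∞ and then k → ∞, using the law of large numbers and dominated convergence.

It follows that $\int(\lambda-\kappa)^+d\nu\le\int(\lambda-\kappa)^+d\nu'$ for all κ, and the left side is always positive. If f′ > f, then $d\nu'/d\nu\to0$ as θ → 1. This contradicts the inequality for large κ. □

## 5. Beta Priors and the Information Bank

Write g = f − 1 and $\nu_{s,g}=g\,\mathrm{Be}(s,g+1)$ for s, g > 0. Then $|\nu_{s,g}|=g$, $M(\nu_{s,g})=s$, and

$$\theta\nu_{s,g}=\frac{s}{s+g+1}\nu_{s+1,g},\qquad(1-\theta)\nu_{s,g}=\frac{g}{s+g+1}\nu_{s,g+1}. \tag{5.1}$$

Abbreviate $G(\nu_{s,g},p)$ to $G[s,g,p]$.

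The goal is to show that shrinking s, g and p by a common factor cannot lower the value. The shrunken bank size need not remain an integer as the trial proceeds, so the induction uses an interpolation between bank sizes.

### 5.1. Convexity Properties

**Lemma 5.1.** *Let $G\in\mathcal C$.*

*(a) Suppose $(s,g)=\sum_iw_i(s_i,g_i)$ is a finite sum with $w_i\ge0$, and $p_i\ge p$ for all i. If all $g_i\le g$, or if all $s_i\le s$, then*
$$G[s,g,p]\le\sum_iw_iG[s_i,g_i,p_i].$$
*In particular, $G[s,g,p]$ is convex in s.*

*(b)* $G[s+1,g+1,p]-G[s,g+1,p]\le G[s+1,g,p+1]-G[s,g,p+1]$.

*(c) If s, g > 1 and p ≥ 1, then*
$$2G[s,g,p]\le G[s+1,g-1,p+1]+G[s-1,g+1,p-1].$$

*Proof.* (a) The measure $\nu'=\sum_iw_i\nu_{s_i,g_i}$ has mass g and $M(\nu')=s$. Its density with respect to $\nu_{s,g}$ is a nonnegative combination of the functions $\theta^{s_i-s}(1-\theta)^{g_i-g}$. These are log-convex in log θ in the first case, and in log(1−θ) in the second. Sums of log-convex functions are log-convex, so $\nu_{s,g}\preceq\nu'$. Now use subadditivity and G ≤ SG.

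(b) From SG ≤ BG and (5.1),

$$(s+g+1)G[s,g,p+1]\le sG[s+1,g,p+1]+gG[s,g+1,p]. \tag{5.2}$$

From (a),

$$(s+g+1)G[s+1,g+1,p]\le(g+1)G[s+1,g,p+1]+(s+1)G[s,g+1,p]. \tag{5.3}$$

Add these and divide by s + g + 1.

(c) Put n = s + g. One application of (5.3) and two of (5.2) give

$$\begin{aligned}(n-1)G[s,g,p]&\le gG[s,g-1,p+1]+sG[s-1,g,p],\\ nG[s,g-1,p+1]&\le sG[s+1,g-1,p+1]+(g-1)G[s,g,p],\\ nG[s-1,g,p]&\le(s-1)G[s,g,p]+gG[s-1,g+1,p-1].\end{aligned}$$

Substitute the last two into the first, and use $n(n-1)-g(g-1)-s(s-1)=2sg$. □

Call a real triple (a,c,r) *admissible* if a > 0, r ≥ 0 and $c+r>\lceil r\rceil$. With $j=\lfloor r\rfloor$ and u = r − j, define

$$\widehat G[a,c,r]=(1-u)G[a,c+u,j]+uG[a,c+u-1,j+1].$$

The second term is omitted when u = 0.

**Lemma 5.2.** *Let $G\in\mathcal C$, a > 0 and k > d, where d ≥ 0 is an integer. Let h be the piecewise linear function on [0,d] with $h(l)=G[a+l,k-l,l]$ at the integers. Then h is convex, and*

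$$\widehat G[a+r,k-r,r]\le h(r),\qquad0\le r\le d.$$

*Proof.* Convexity is Lemma 5.1(c). At integer r the two sides agree. Let r = j + u with 0 < u < 1, and for 0 ≤ v ≤ 1 put

$$\chi(v)=G[a+j+v,k-j,j],\qquad\phi(v)=G[a+j+v,k-j-1,j+1].$$

Both functions are convex by Lemma 5.1(a). Together with Lemma 5.1(b), this gives

$$\frac{\chi(u)-\chi(0)}u\le\chi(1)-\chi(0)\le\phi(1)-\phi(0)\le\frac{\phi(1)-\phi(u)}{1-u}.$$

Hence $(1-u)\chi(u)+u\phi(u)\le(1-u)\chi(0)+u\phi(1)$, which is the claim. □

### 5.2. A Comparison of Urns

Consider a Pólya urn with positive real contents (a,c). Two kinds of draw will be used.

- An *ordinary draw* succeeds with probability a/(a+c). It leaves (a+1, c) after a success and (a, c+1) otherwise.
- A *u-draw*, for 0 ≤ u < 1, succeeds with probability ua/(a+c). It leaves (a+1, c+u−1) after a success and (a, c+u) otherwise.

Each kind adds a fixed amount to the total and preserves the expected proportion of the first component. Ordinary draws from (a,c) are conditionally independent Bernoulli trials, with a success probability distributed as Be(a,c).

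Let J count the successes in p ordinary draws from (s,g). Iterating (5.1) gives

$$TG[s,g,p]=\frac{s+g}{s+g+p}\,E\,G[s+J,g+p-J,J]. \tag{5.4}$$

**Lemma 5.3.** *Let 0 < ρ ≤ 1 and (a,c) = (ρs,ρg). Suppose (a,c,r) is admissible and r < p, and put $j=\lfloor r\rfloor$, u = r − j. Let Z count the successes in one u-draw followed by j ordinary draws, starting from (a,c). Then $(r/p)J\le_{cx}Z$.*

*Proof.* Let $\xi_1,\dots,\xi_p$ indicate the successes in p ordinary draws from (a,c), and let J′ be their sum. The laws Be(s,g) and Be(a,c) have the same mean, and the ratio of the first density to the second is log-concave in θ. Subtracting a chord, as in Lemma 4.2, shows that the first law is smaller in convex order. (This is the cut criterion of Karlin and Novikoff, 1963.) The binomial expectation of a convex function is convex in θ. Hence $J\le_{cx}J'$.

Let ε be an independent Bernoulli variable with mean u. Since j + 1 ≤ p, we may put $Z_0=\xi_1+\dots+\xi_j+\varepsilon\xi_{j+1}$. Exchangeability gives $E[Z_0\mid J']=(r/p)J'$. By Jensen's inequality, $(r/p)J\le_{cx}Z_0$.

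Now $Z_0$ is distributed as the number of successes in j ordinary draws followed by a u-draw. If u = 0 the proof is complete. Otherwise it suffices to show that moving the u-draw one place earlier increases the total in convex order.

Condition on the contents (a′,c′) before the two draws being exchanged, and put n′ = a′ + c′. Here c′ + u ≥ c + u > 1, so all contents stay positive. In either order, $l\in\{0,1,2\}$ successes leave the contents $(a'+l,\ c'+1+u-l)$. The mean of l is the same in both orders, because the expected proportion is preserved. The probability that l = 2 is

$$\frac{ua'(a'+1)}{n'(n'+1)}\ \text{ with the u-draw second},\qquad\frac{ua'(a'+1)}{n'(n'+u)}\ \text{ with the u-draw first}.$$

The latter is larger. For laws on {0,1,2} with equal means, this implies convex order.

All later draws are ordinary, and these preserve convexity in the number of successes. Indeed, a draw from an urn with total N replaces a function ψ(l) by $\psi(l)+q_l\Delta\psi(l)$, where $q_l=(a'+l)/N$ and Δ is the forward difference. The second difference of the new function is

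$$(1-q_l)\Delta^2\psi(l)+(q_l+2/N)\Delta^2\psi(l+1),$$

which is nonnegative when ψ is convex. After j exchanges we obtain $Z_0\le_{cx}Z$. □

### 5.3. The Scaling Inequality

Let $\mathcal D$ be the class of $G\in\mathcal C$ such that

$$\rho\,G[s,g,p]\le\widehat G[\rho s,\rho g,r] \tag{5.5}$$

whenever 0 < ρ ≤ 1, r ≥ ρp, and (ρs,ρg,r) is admissible.

**Theorem 5.4.** *The class $\mathcal D$ is stable.*

*Proof.* Both M and |·| satisfy (5.5) with equality. Nonnegative combinations, maxima and limits preserve (5.5). So does S, because $\widehat{SG}[a,c,r]=\widehat G[a,c,r+1]$ and r + 1 ≥ ρ(p+1).

Let $G\in\mathcal D$. By Theorem 4.3, $TG\in\mathcal C$, and we must prove (5.5) for TG. Write r = j + u as before, and put

$$n=s+g,\qquad a=\rho s,\qquad c=\rho g,\qquad k=c+r.$$

If r ≥ p, then j ≥ p. In this case (5.5) follows from Lemma 5.1(a), applied to TG and the decomposition

$$(s,g)=\frac{1-u}{\rho}(a,c+u)+\frac u\rho(a,c+u-1),$$

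in which both first coordinates are at most s.

Suppose then that ρp ≤ r < p. Let J and Z be as in Lemma 5.3. Let h be the convex function of Lemma 5.2, with $d=\lceil r\rceil$. Define

$$\sigma=\frac{a+k}{n+p}=\frac{\rho n+r}{n+p},\qquad Y=\sigma(s+J)-a.$$

Then ρ ≤ σ ≤ r/p < 1, and

$$a+Y=\sigma(s+J),\qquad k-Y=\sigma(g+p-J),\qquad\sigma J\le Y\le r.$$

The lower bound on Y uses σs ≥ a, and the upper bound uses k − Y ≥ σg ≥ c. The triple (a+Y, k−Y, Y) is admissible because $k>\lceil r\rceil\ge\lceil Y\rceil$. Apply (5.5) to G with factor σ, and then Lemma 5.2:

$$\sigma\,G[s+J,g+p-J,J]\le\widehat G[a+Y,k-Y,Y]\le h(Y).$$

With q = s/n we have $EJ=qp$ and $Y=qr+\sigma(J-qp)$. Since σ ≤ r/p, the variable Y is a contraction of (r/p)J toward its mean. Thus $Y\le_{cx}(r/p)J\le_{cx}Z$ by Lemma 5.3. Now (5.4) yields

$$\rho\,TG[s,g,p]\le\frac{a+c}{a+k}Eh(Y)\le\frac{a+c}{a+k}Eh(Z). \tag{5.6}$$

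It remains to identify the right side. Let $e_1$ and $e_0$ be the conditional expectations of h(Z) given success and failure of the u-draw. By (5.4),

$$(a+k)\,TG[a,c+u,j]=(a+c+u)e_0.$$

If u > 0, then (5.4) and conditioning on the first draw also give

$$(a+k)\,TG[a,c+u-1,j+1]=ae_1+(c+u-1)e_0.$$

Weighting these by 1 − u and u,

$$(a+k)\,\widehat{TG}[a,c,r]=(a+c-ua)e_0+ua\,e_1=(a+c)Eh(Z).$$

So (5.6) is (5.5) for TG. □

### 5.4. The Value as a Function of (s,f,p)

**Theorem 5.5.** *Let s, s′ > 0 and f, f′ > 1, and let p, p′ be nonnegative integers. The following are equivalent.*

*(i) $V(\mathrm{Be}(s,f),p;\kappa;A)\le V(\mathrm{Be}(s',f'),p';\kappa;A)$ for all κ and A.*

*(ii) The same inequality holds for all κ and all truncated geometric A.*

*(iii) The three inequalities (1.1) hold.*

*Proof.* Put g = f − 1 and g′ = f′ − 1.

Assume (iii), and let ρ = g′/g. Then ρ ≤ 1, ρp ≤ p′ and ρs ≤ s′. By Lemma 3.2 and Theorem 5.4, $V_A\in\mathcal D$. Take r = p′ in (5.5) and divide by g′:

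$$V(\mathrm{Be}(s,f),p;\kappa;A)\le V(\mathrm{Be}(\rho s,f'),p';\kappa;A).$$

Since $\mathrm{Be}(\rho s,f')\preceq\mathrm{Be}(s',f')$, Theorem 4.3 gives (i). Clearly (i) implies (ii).

Assume (ii). Theorem 4.4 gives the first two inequalities in (1.1). Suppose the third fails, so that p/g > p′/g′. Choose an integer t ≥ 1 and then κ such that

$$m_0:=\frac{s'+tp'}{g'}<\kappa<\frac{s+tp}{g},$$

and let $A=(1,\alpha,\dots,\alpha^t,0,\dots)$.

In the first bandit, use y throughout, except that x is used at time t if all p initial patients are still alive. That event has positive probability, and on it the posterior mean lifetime is (s+tp)/g. The value therefore exceeds $\kappa\gamma_1$.

In the second bandit, suppose a strategy first selects x at time i ≤ t. The posterior mean lifetime at that time is at most $m_0$. Given the history, the expected gain over using y throughout is at most

$$\alpha^i\Big\{m_0-\kappa+\frac{\alpha m_0}{1-\alpha}\Big\}.$$

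This is negative for small α, so the value is then $\kappa\gamma_1$. This contradicts (ii). □

**Example 5.6.** The priors Be(2,2) and Be(20,11) both have mean lifetime 2. The first, with one patient in the bank, is always worth at least as much as the second with ten. The statement becomes false if ten is replaced by eleven.

## 6. The Optimal Arm

### 6.1. An Empty Bank

When p = 0 and discounting is geometric, the ordering of values orders the decisions. This gives a delayed response analogue of the theorem of Gittins and Wang (1992).

**Corollary 6.1.** *Let A be geometric, p = 0 and $\mu\preceq\mu'$. If y is optimal under μ′, it is optimal under μ. In particular, for beta priors with a fixed mean lifetime, the index $\inf\{\kappa: y\text{ is optimal}\}$ is nonincreasing in f.*

*Proof.* By (3.1), starting with y and continuing optimally is worth κ + αV. So y is optimal exactly when V equals its lower bound κ/(1−α). Apply Theorem 4.3. □

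### 6.2. A Nonempty Bank

With a single patient in the bank, a break-even value of κ need not exist. Improving the known arm can make the unknown arm the correct choice.

**Theorem 6.2.** *Let A be geometric with α sufficiently close to 1, or uniform with a sufficiently large horizon n. There are a three-point prior μ and numbers $0<\kappa_1<\kappa_2$ such that, for p = 1, y is uniquely optimal at $\kappa_1$ and x is uniquely optimal at $\kappa_2$.*

*Proof.* It suffices to consider nonrandomized strategies. They form a compact set in the product topology. The function $N_\tau(\theta)$ is jointly continuous in τ and θ ∈ [0,1], being a uniform limit of finite horizon sums.

*Step 1: a tie.* For c = 0.39 and ϑ ∈ [0.8, 0.82], consider maximizing

$$F(\tau)=cN_\tau(1)-N_\tau(\vartheta).$$

Only stages of positive weight and histories that can occur matter. Selecting x after a death increases $N_\tau(\vartheta)$ and contributes nothing to $N_\tau(1)$. A maximizer therefore follows a fixed word in x and y until the first death, and uses y afterwards.

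For such a word, let $e_t$ be the number of patient-periods observed by time t when nobody dies. Then $F=c\gamma_1-C$, where

$$C=\sum_{t:\,y}\alpha_{t+1}\,c+\sum_{t:\,x}\alpha_{t+1}\,\vartheta^{e_t}.$$

Since $\vartheta^5<c$, changing y to x at a time with $e_t\ge5$ lowers that term and raises no later term. Also $e_t\ge t$, and $e_t\ge5$ once x has been used twice. So only the words $y^ixy^lxxx\cdots$ with $0\le i,l\le5$ can minimize C.

As α → 1 or n → ∞, the costs of these words converge uniformly in ϑ to

$$C_{i,l}=c(i+l)+\vartheta^i+\vartheta^{i+2l-1}P(\vartheta),\qquad P(\theta)=\sum_{k\ge2}\theta^{k(k+1)/2}.$$

The first four terms of the series give P(0.82) > 1.04. These terms and a geometric bound on the rest give P(0.8) < 0.97. So the increasing function P equals 1 at a unique $\vartheta^*\in(0.8,0.82)$.

At $\vartheta=\vartheta^*$, with k = i + l,

$$C_{i,l}=ck+\vartheta^{k-l}+\vartheta^{k+l-1}\ \ge\ D_k:=ck+\vartheta^k+\vartheta^{k-1},$$

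with equality for l = 0 and l = 1. Moreover $D_{k+1}-D_k=c-\vartheta^{k-1}(1-\vartheta^2)$, and

$$1-\vartheta^2\le0.36<c<0.399<(1-\vartheta^2)/\vartheta.$$

Thus $D_k$ has its unique minimum at k = 1. The words $\tau_x=xyxx\cdots$ and $\tau_y=yxxx\cdots$ therefore have strictly smaller limiting cost than every other candidate, throughout a neighborhood of $\vartheta^*$. Their difference

$$C_{0,1}-C_{1,0}=(1-\vartheta)\{1-P(\vartheta)\}$$

changes sign at $\vartheta^*$. By uniform convergence and the intermediate value theorem, for α near 1 or n large there is a ϑ at which $\tau_x$ and $\tau_y$ are exactly the maximizers of F. In addition,

$$N_{\tau_x}(0.9)-N_{\tau_y}(0.9)\longrightarrow0.1\{1-P(0.9)\}<0.$$

Fix any A with α or n large enough that the tie exists and this difference is negative, and fix the corresponding ϑ.

*Step 2: breaking the tie.* For z = x, y, let $F_z(\eta)$ be the maximum of $F(\tau)+\eta N_\tau(0.9)$ over strategies beginning with z. As η → 0, every limit point of maximizers is a maximizer for η = 0, and so has the same function N as $\tau_z$. Hence

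$$F_z(\eta)=F_z(0)+\eta N_{\tau_z}(0.9)+o(\eta).$$

Since $F_x(0)=F_y(0)$, we can fix η > 0 with

$$F_x(\eta)<F_y(\eta),\qquad F_x(-\eta)>F_y(-\eta). \tag{6.1}$$

*Step 3: the prior.* Note that λ(0.9) = 9 > λ(ϑ). Let μ be proportional to

$$\nu_\varepsilon=\delta_{0.9}+\frac{\varepsilon}{9-\lambda(\vartheta)}\,\delta_\vartheta+c\,\varepsilon^2\delta_{1-\varepsilon}.$$

For κ = 9 ∓ εη and ε → 0,

$$\varepsilon^{-1}\int N_\tau(\lambda-\kappa)\,d\nu_\varepsilon\longrightarrow F(\tau)\pm\eta N_\tau(0.9),$$

uniformly in τ. By (2.1) and (6.1), the theorem holds for small ε with $\kappa_1=9-\varepsilon\eta$ and $\kappa_2=9+\varepsilon\eta$. □

## 7. Discussion

Theorem 5.5 lists every comparison between two beta states that is valid for all κ and A. In such comparisons the bank counts only through its size relative to the prior weight f − 1.

The sufficiency parts of Theorems 4.3, 4.4 and 5.5 do not need y to be known. Replace y by finitely many arms, each either known or geometric with its own bank, and with parameters independent of θ. For each state of those arms, the continuation value is T or ST applied to a finite convex combination of value functions. Lemma 3.2 then holds with the same proof, and so do the comparisons.

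Two questions are not settled here. One is the exact order for unequal banks when the prior is not beta. The other is whether the reversal in Theorem 6.2 can occur with a beta prior.
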